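# Minimax Rates under Markovian Stochasticity with Small Long-Run Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for gradient methods under Markovian noise scale with $\tau\sigma^2$, the mixing time times the squared noise level. This product is only an upper estimate of the long-run variance $\sigma_\infty^2$, which can be far smaller. We determine how much a small $\sigma_\infty$ helps. Our setting is bounded noise, an unobserved uniformly mixing chain with $\tau\ge2$, constant confidence and unrestricted dimension. Only the mean objective is assumed $L$-smooth.

For convex objectives with initial distance $R$, once the number of samples $N$ exceeds $\tau\max\{1,(LR/\sigma)^{2/3}\}$ by a squared logarithm, the minimax error is
$$\Theta\Big(\min\Big\{LR^2,\ \frac{\sigma_\infty R}{\sqrt N}+\frac{\tau(L\sigma^2R^4)^{1/3}}{N}\Big\}\Big).$$
For $\tau\le N\le\tau(LR/\sigma)^{2/3}$, the known rate is optimal up to logarithms even if $\sigma_\infty=0$. For non-convex objectives with initial gap $\Delta$ and small $\varepsilon$, finding an $\varepsilon$-stationary point takes $\Theta(L\Delta\sigma_\infty^2\varepsilon^{-4}+\tau L\Delta\sigma^{2/3}\varepsilon^{-8/3})$ samples.

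## 1 Introduction

Podzorova et al. (2026) prove high-probability guarantees for gradient methods driven by a uniformly mixing Markov chain. For smooth convex problems their error after $N$ oracle calls is
$$\tilde O\big(LR^2/N^2+\sigma R\sqrt{\tau/N}\big).\tag{1}$$
The factor $\tau\sigma^2$ comes from their Batch Lemma, which bounds each autocovariance of the noise in absolute value.

The central limit theorem involves the *signed* sum of the autocovariances, called the long-run variance. Samplers are often designed to make this sum small. It vanishes for noise of the form $H(x,S_t)-H(x,S_{t-1})$, however slowly the chain $S_t$ mixes. The usual lower bounds use persistent chains whose long-run variance is of order $\tau\sigma^2$, so they leave the following question open.

*How far can the rates be improved when the long-run variance is much smaller than $\tau\sigma^2$?*

**Our contributions.** We answer this for bounded noise, an unobserved chain with $\tau\ge2$, constant confidence and unrestricted dimension. As in Podzorova et al., individual sample losses need not be convex or $L$-smooth.

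1. In the non-convex case we find the complexity for small $\varepsilon$ up to absolute constants. Beyond the long-run variance term, dependence costs $\tau L\Delta\sigma^{2/3}\varepsilon^{-8/3}$.
2. In the convex case we find the minimax error for all $N\ge\tau$ up to logarithms, and for large $N$ up to constants. It contains the new term $\tau(L\sigma^2R^4)^{1/3}/N$.
3. This term is caused by the interaction of curvature and noise. If $\sigma_\infty=0$, a single gradient can be estimated at rate $N^{-3/2}$, and exact gradients give error $N^{-2}$. The optimization error is nevertheless of order $N^{-1}$.

The lower bounds cover all randomized algorithms, and their oracles are true gradients of sample losses.

## 2 Related Works

**Markovian stochasticity.** Rates in terms of $\tau$ are given by Duchi et al. (2012), Dorfman and Levy (2022), Even (2023), Beznosikov et al. (2023) and Podzorova et al. (2026). Several of these papers also prove lower bounds. Fort et al. (2026) allow more general forgetting conditions. Sarkar et al. (2026) show that SGD needs linear dependence on $\tau$ under the Polyak–Łojasiewicz condition.

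| Reference | Convex error | Non-convex complexity, small $\varepsilon$ |
|---|---|---|
| Podzorova et al. (2026) | $\tilde O\big(\frac{LR^2}{N^2}+\frac{\sqrt\tau\sigma R}{\sqrt N}\big)$ | $\tilde O\big(\frac{\tau\sigma^2L\Delta}{\varepsilon^4}\big)$ |
| This work | $\Theta\big(\frac{\sigma_\infty R}{\sqrt N}+\frac{\tau(L\sigma^2R^4)^{1/3}}{N}\big)$, large $N$ | $\Theta\big(\frac{\sigma_\infty^2L\Delta}{\varepsilon^4}+\frac{\tau\sigma^{2/3}L\Delta}{\varepsilon^{8/3}}\big)$ |

**Long-run variance.** The long-run covariance governs SGD asymptotically (Hu et al., 2022). It also gives the leading finite-time term in linear stochastic approximation (Mou et al., 2022). Lu et al. (2022) obtain $\varepsilon^{-3}$ complexity for smooth sample losses whose gradient errors have bounded partial sums. Our upper bounds combine two known devices: parabolic weights for estimating a mean (Vitale, 1973; Adenstedt, 1974), and discarding samples to decouple batches.

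**Lower bounds.** We build on the maximum-type functions of Nemirovski and Yudin (1983), random rotations (Woodworth and Srebro, 2016), and the non-convex chains and soft projections of Carmon et al. (2020). Arjevani et al. (2023) and Woodworth et al. (2021) slow progress along a chain by revealing each link only rarely. Their noise has large jumps and positive long-run variance, so it does not fit our class. Our main new device is a smooth convex chain that is locally *affine* in the next unknown link. We claim no novelty for the $\varepsilon^{-4}$ term, including its version for bounded independent noise.

## 3 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Problem.** We minimize $f(x)=\mathbb E_\pi F(x,\xi)$ over $\mathbb R^d$, where each $F(\cdot,\xi)$ is differentiable. At time $t=1,\dots,N$, a randomized algorithm chooses $x^t$ and receives $F(x^t,\xi_t)$ and $\nabla F(x^t,\xi_t)$. It then outputs $\hat x$. It knows the parameters below but does not observe $\xi_t$. Discarded samples count towards $N$.

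**Assumptions.** Write $h(x,\xi)=\nabla F(x,\xi)-\nabla f(x)$.

**Assumption 1 (Objective).** The gradient $\nabla f$ is $L$-Lipschitz. In the non-convex case, $f(0)-\inf f\le\Delta$. In the convex case, $f$ is convex and has a minimizer of norm at most $R$, with value $f^*$.

**Assumption 2 (Mixing).** The chain has kernel $Q$, invariant law $\pi$ and an arbitrary initial law. For all $t\ge0$, $\sup_z\|Q^t(z,\cdot)-\pi\|_{\rm TV}\le4^{-\lfloor t/\tau\rfloor}$.

**Assumption 3 (Noise).** For all $x$ and $z$, $\mathbb E_\pi h(x,\xi)=0$ and $\|h(x,z)\|\le\sigma$.

These imply all the noise assumptions of Podzorova et al. We add one more. Let $\gamma_l(x)=\mathbb E_\pi\langle h(x,\xi_0),h(x,\xi_l)\rangle$.

**Assumption 4 (Long-run variance).** For all $x$,
$$\lim_{T\to\infty}\frac1T\mathbb E_\pi\Big\|\sum_{t=1}^Th(x,\xi_t)\Big\|^2=\sum_{l\in\mathbb Z}\gamma_{|l|}(x)\le\sigma_\infty^2 .$$

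Conditioning on $\xi_0$ gives
$$|\gamma_l(x)|\le2\sigma^24^{-\lfloor l/\tau\rfloor},\tag{2}$$
so the long-run variance is always $O(\tau\sigma^2)$. Throughout, $\tau\ge2$ is an integer, $\sigma>0$, and $0\le\sigma_\infty\le\sqrt\tau\sigma$. An instance of any dimension is *admissible* if it satisfies Assumptions 1–4.

## 4 Main Results

Both upper bounds use the following estimator.

**Algorithm 1 (Tapered batch of size $b$ at $x$).** Discard $b$ samples. Query $x$ on the next $b$ samples. Return the weighted sum of these gradients, with weights
$$\lambda_t=\frac{6t(b+1-t)}{b(b+1)(b+2)},\qquad t=1,\dots,b.$$

**Lemma 1 (Tapered Batch Lemma).** *Under Assumptions 2–4, for every $x$,*
$$\mathbb E_\pi\Big\|\sum_{t=1}^b\lambda_th(x,\xi_t)\Big\|^2\le V_b:=C\Big(\frac{\sigma_\infty^2}{b}+\frac{\sigma^2\tau^3}{b^3}\Big).$$

### Non-convex case: guarantees and key ideas

**Theorem 1.** *Let $0<\varepsilon\le c\min\{\sigma,\sqrt{L\Delta}\}$ and*
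$$N_\varepsilon=\frac{L\Delta}{\varepsilon^2}\Big(\frac{\sigma_\infty^2}{\varepsilon^2}+\tau\Big(\frac\sigma\varepsilon\Big)^{2/3}\Big).$$

*(a) On every admissible instance, gradient descent with Algorithm 1 uses at most $CN_\varepsilon$ samples and achieves $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $3/4$.*

*(b) For every algorithm using at most $cN_\varepsilon$ samples, there is an admissible instance with a stationary chain on which $\|\nabla f(\hat x)\|>\varepsilon$ with probability at least $3/4$.*

**Proof sketch.** The hard function has $n$ links, which must be learned in order. Link $i$ is a long vector $s_i$ of random signs. Until a query correlates with it, the answers depend on $s_i$ only through $s_i+\zeta_{i,t}$, where $\zeta$ is the noise. Noise with zero long-run variance can hide a gradient of size $\sigma(\tau/b)^{3/2}$ in this way for $b$ steps. See Appendices B and C.

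### Convex case: guarantees and key ideas

**Theorem 2 (Lower bound).** *Let $N\ge\tau$. For every algorithm using $N$ samples, there is an admissible convex instance with a stationary chain on which, with probability at least $3/4$,*
$$f(\hat x)-f^*\ge c\min\Big\{LR^2,\ \frac{LR^2}{N^2}+\frac{\sigma_\infty R}{\sqrt N}+\min\Big\{\sigma R\sqrt{\frac\tau N},\ \frac{\tau(L\sigma^2R^4)^{1/3}}{N}\Big\}\Big\}.$$
*The dimension is polynomial in $N$.*

**Theorem 3 (Upper bound).** *Let $N\ge\tau$ and $\ell_N=\lceil\log_4(4N/\tau)\rceil$. There is an algorithm using $N$ samples that, on every admissible convex instance, satisfies with probability at least $3/4$*
$$f(\hat x)-f^*\le C\Big(\frac{LR^2\tau^2\ell_N^2}{N^2}+\frac{\sigma_\infty R}{\sqrt N}+\frac{\tau(L\sigma^2R^4)^{1/3}}{N}\Big).$$

Let $\mathcal E(N)$ be the infimum of the errors that can be guaranteed with probability $3/4$ over all admissible convex instances. Put $N_1=\tau(LR/\sigma)^{2/3}$.

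**Corollary 1 (Minimax error).** *Let $N\ge\tau$. If $N\le N_1$, then $\mathcal E(N)$ is given by (1) up to logarithms, even for $\sigma_\infty=0$. If $N\ge N_1\ell_N^2$, then*
$$\mathcal E(N)=\Theta\Big(\min\Big\{LR^2,\ \frac{\sigma_\infty R}{\sqrt N}+\frac{\tau(L\sigma^2R^4)^{1/3}}{N}\Big\}\Big).$$
*Between these ranges, the last formula holds up to a factor $O(\ell_N^2)$.*

Thus a sampler that reduces the long-run variance by a factor $\kappa=\tau\sigma^2/\sigma_\infty^2$ gains at most logarithms before time $N_1$. Its full benefit arrives at about time $\kappa N_1$. Both times grow with $L$.

**Proof sketch and discussion.** The standard convex chain is a maximum of links. It is nonlinear in the unknown link wherever two links compete, and there additive masking fails. We take a smoothed maximum separately for each sign, and average before passing to the next link. Every function of a single sign is affine, so the average is affine in the whole sign vector. The main work is to show that nesting $n$ such operations loses nothing in smoothness or in noise level. See Appendix D.

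**Remark 1 (Reversible chains).** The $1/N$ term requires non-reversibility. For reversible $Q$, Theorem 3 holds without it (Appendix D.3).

## 5 Conclusion

The long-run variance can replace $\tau\sigma^2$ in the rates of Podzorova et al. at the price of one additional term. We have found this term in both the convex and the non-convex case.

The hard instances use high dimension and an unobserved continuous state. Their sample losses are continuously differentiable, with no guarantee of convexity or $L$-smoothness. Stronger assumptions on the samples may permit faster rates. We also leave open the sharp dependence on the failure probability.

## A Additional Notation

A vector $v\in\mathbb R^{nk}$ has blocks $v_1,\dots,v_n\in\mathbb R^k$. We write $\operatorname{avg}_j=\frac1k\sum_{j=1}^k$ and $|y|_4=(\operatorname{avg}_jy_j^4)^{1/4}$.

The hard instances have two hidden parameters:

- a $d\times nk$ matrix $U=(U_1,\dots,U_n)$ with orthonormal columns;
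- sign vectors $s_1,\dots,s_n\in\{\pm1\}^k$, for which we put $u_i=s_i/\sqrt k$.

We fix two $C^\infty$ functions:

- $\omega$ is nondecreasing, equals $0$ on $(-\infty,1/6]$, and equals $1$ on $[1/4,\infty)$;
- $\psi$ is convex, equals $0$ on $(-\infty,-1/2]$, and satisfies $\psi(z)=z+1/4$ for $z\ge0$.

A nonnegative function $g$ on $\mathbb R$ satisfies $g'^2\le2g\sup|g''|$. Also, $\psi(z)-z\psi'(z)=\int_{-\infty}^z(-t)\psi''(t)\,dt$. Hence
$$\omega'\le C\sqrt\omega,\qquad\psi''\le C\sqrt{\psi'},\qquad0\le\psi(z)-z\psi'(z)\le\tfrac12\psi'(z).\tag{3}$$

## B Technical Lemmas

### B.1 Proof of Lemma 1

Extend $\lambda$ by zero to $\mathbb Z$. Direct summation gives
$$\sum_t\lambda_t=1,\qquad\|\lambda\|^2\le\max_t\lambda_t\le\frac3{2b},\qquad\sum_t(\lambda_{t+1}-\lambda_t)^2=\frac{12}{b(b+1)(b+2)}.$$
By the triangle inequality, $\|\lambda_{\cdot+l}-\lambda\|^2\le12l^2/b^3$. The expectation in the lemma equals
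$$\sum_{l\in\mathbb Z}\gamma_{|l|}\Big(\|\lambda\|^2-\tfrac12\|\lambda_{\cdot+l}-\lambda\|^2\Big)\le\frac{3\sigma_\infty^2}{2b}+\frac{12}{b^3}\sum_{l\ge1}l^2|\gamma_l|.$$
By (2), the last sum is at most $C\sigma^2\tau^3$. ∎

### B.2 The masking noise

Let $q=\lfloor\tau/2\rfloor\ge\tau/3$. Let $\eta_{i,t}$, for $1\le i\le n$ and $t\in\mathbb Z$, be independent standard Gaussian vectors in $\mathbb R^k$. The chain is $\xi_t=(\eta_{\cdot,t},\dots,\eta_{\cdot,t-2q+1})$. It is stationary and forgets its state after $2q\le\tau$ steps, so Assumption 2 holds. Put
$$Y_{i,t}=q^{-1/2}\sum_{l=0}^{q-1}\eta_{i,t-l},\qquad\bar Y_{i,t}=Y_{i,t}\,\mathbf 1\{|Y_{i,t}|_4\le2\}.$$
We use three noises, each a function of $\xi_t$. Each has an integer duration $b$ and an amplitude $A$.

| Noise | Duration | $\zeta_{i,t}$ | $\Lambda$ | $A$ |
|---|---|---|---|---|
| N0 | $b=1$ | $0$ | not used | $\infty$ |
| N1 | $b\ge\tau$ | $\Lambda\bar Y_{i,t}$ | $20(2b/q)^{1/2}$ | $\sigma_\infty/\sqrt b$ |
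| N2 | $b\ge\tau$ | $\Lambda(\bar Y_{i,t}-\bar Y_{i,t-q})$ | $20(2b/q)^{3/2}$ | $\sigma(\tau/b)^{3/2}$ |

**Lemma 2 (Admissibility).** *Let $F(x,\xi_t)=f(x)+\Phi(x,\zeta_{\cdot,t})$, where $\Phi$ is $C^1$ in $x$ and linear in $\zeta$. Suppose $\|\nabla_x\Phi\|\le a\max_i|\zeta_i|_4$ with $a\le cA$. Then Assumptions 2–4 hold.*

*Proof.* The case N0 is trivial. In the other cases $\zeta$ has mean zero by symmetry, so the oracle is unbiased.

For N1, $\|h\|\le2a\Lambda\le\sigma_\infty/\sqrt\tau\le\sigma$. Since $\gamma_l=0$ for $l\ge q$, the long-run variance is at most $2q\sigma_\infty^2/\tau\le\sigma_\infty^2$.

For N2, $\|h\|\le4a\Lambda\le\sigma$. The partial sums of $h(x,\xi_t)$ telescope and stay bounded, so the long-run variance is zero. ∎

### B.3 The progress lemma

Fix $\nu>0$. Call $x$ *$i$-early* if
$$\langle u_l,U_l^\top x\rangle\le\tfrac18\|U_l^\top x\|\ \text{ for all }l\ge i,\qquad\|U_l^\top x\|\le\tfrac\nu2\|x\|\ \text{ for all }l>i.\tag{4}$$
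These conditions are invariant under positive scaling of $x$.

Call a family $F(x;U,s,\zeta)$ *masked* if, for each $i$, there is a measurable function
$$F_i(x;\,U_{\le i},\,s_{<i},\,\zeta_{<i},\,s_i+\zeta_i),$$
continuously differentiable in $x$, that agrees with $F$ in a neighborhood of every $i$-early point.

**Lemma 3 (Progress).** *Run any algorithm on a masked family with noise N0, N1 or N2. Take $k\ge Cn^2b$ and $d\ge nk+Cn^2bk/\nu^2$. There are $U,s$ such that, with probability at least $3/4$, every query $x^t$ with $t\le nb$ is $\lceil t/b\rceil$-early.*

*Proof.* Draw $U$ and $s$ uniformly and independently. Let $\tilde\zeta$ be the noise with $Y$ in place of $\bar Y$. Consider a surrogate run in which query $t$ is answered using $F_{\lceil t/b\rceil}$ and $\tilde\zeta$.

Fix $t$ and put $i=\lceil t/b\rceil$. Let $\mathcal G$ be generated by the algorithm's seed, $U$, $s_{<i}$, the Gaussian vectors of blocks below $i$, and the observations
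$$s_i+\tilde\zeta_{i,t'},\qquad(i-1)b<t'<t.$$
The surrogate query $x^t$ is $\mathcal G$-measurable and does not use $U_{>i}$. Given $\mathcal G$, the signs $s_{lj}$ with $l\ge i$ are independent. Their conditional means $\hat s_{lj}$ vanish for $l>i$. For N0 they also vanish for $l=i$, because there are no observations.

*Step 1: the signs stay hidden.* For N1 and N2, fix $j$ and shift time so that the observations lie in $\{1,\dots,b\}$. They involve a vector $\eta$ of at most $2b$ standard Gaussians, with time indices in $[-b,b]$. Define a vector $\theta$ on these indices by
$$\theta_{t'}=\frac1{\Lambda\sqrt q}\ \text{ for N1},\qquad\theta_{t'}=\frac{t'}{\Lambda q^{3/2}}\ \text{ for N2}.$$
Then $\|\theta\|\le1/20$, and adding $\theta$ to $\eta$ adds $1$ to each $\tilde\zeta_{ij,t'}$. So the observations of coordinate $j$ are a function of $Z=\eta+s_{ij}\theta$. Since $\mathbb E[s_{ij}\mid Z]=\tanh\langle\theta,Z\rangle$, Jensen's inequality gives
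$$\mathbb E\hat s_{ij}^2\le\|\theta\|^2+\|\theta\|^4<1/300.$$

The $\hat s_{ij}$ are bounded and independent across $j$. By Chebyshev's inequality, $\|\hat s_i\|/\sqrt k\le1/16$ except with probability $C/k$. For any $\mathcal G$-measurable unit vector $e$ and $l\ge i$, the variable $\langle s_l-\hat s_l,e\rangle/\sqrt k$ is conditionally centered with variance at most $1/k$. It therefore exceeds $1/16$ with probability at most $256/k$. Hence the first part of (4) fails with probability at most $Cn/k$.

*Step 2: later subspaces stay hidden.* Given $U_{\le i}$ and $x^t$, each column of $U_{>i}$ is uniform on the unit sphere of a space of dimension at least $d-nk$. By Markov's inequality, the second part of (4) fails with probability at most $4nk/(\nu^2(d-nk))$.

*Step 3: coupling.* Chebyshev's inequality gives $\mathbb P(|Y_{i,t}|_4>2)\le C/k$, and at most $2n^2b$ of these vectors are used. By a union bound, with probability at least $3/4$ no truncation occurs and all surrogate queries satisfy (4). On this event the true and surrogate runs coincide, by induction on $t$. Averaging over $U,s$ gives a fixed choice. ∎

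We treat the output as query $N+1$, and pad with further queries if necessary.

## C Non-Convex Case

### C.1 Proof of Theorem 1(a)

Given the past, the retained block of Algorithm 1 is within total variation $4^{-\lfloor b/\tau\rfloor}$ of a stationary block. The estimator $g$ has error at most $\sigma$. Its conditional mean squared error is therefore at most $V_b+\sigma^24^{-\lfloor b/\tau\rfloor}\le CV_b$. This is at most $\varepsilon^2/8$ for
$$b=\big\lceil C\big(\sigma_\infty^2/\varepsilon^2+\tau(\sigma/\varepsilon)^{2/3}\big)\big\rceil.$$
By smoothness,
$$f(x-g/L)\le f(x)-\frac{\|\nabla f(x)\|^2}{2L}+\frac{\|g-\nabla f(x)\|^2}{2L}.$$
Take $K=\lceil16L\Delta/\varepsilon^2\rceil$ steps from $0$, and output one of the $K$ queried points uniformly at random. Summing gives $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2/4$. Markov's inequality gives the claim, at cost $2bK\le CN_\varepsilon$. ∎

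### C.2 Proof of Theorem 1(b)

Put
$$y_i=U_i^\top x,\qquad\rho_i=\sqrt{1+\|y_i\|^2},\qquad v_i=y_i/\rho_i,\qquad p_i=\langle u_i,v_i\rangle.$$
Let $\omega_0=1$, $\omega_i=\omega(p_i)$ and $S_i=\sum_{l\ge i}\omega_l$. Define
$$f_0=\tfrac12\|x\|^2-\sum_{i=1}^n\omega_{i-1}(1+p_i),\qquad\Phi_0=-\sum_{i=1}^n\omega_{i-1}\big(1-\omega(S_i)\big)\frac{\langle\zeta_i,v_i\rangle}{\sqrt k}.$$

*Smoothness and gap.* Each summand of $f_0$ involves at most two adjacent blocks and has bounded Hessian. So $f_0$ is $C$-smooth. Also $f_0(0)-\inf f_0\le2n$.

*Masking.* Take $\nu=1$. Near an $i$-early point, $p_l<1/6$ and so $\omega_l=0$ for all $l\ge i$. The summands after the $i$th vanish. The two $i$th summands add up to $-\omega_{i-1}(1+\langle s_i+\zeta_i,v_i\rangle/\sqrt k)$. The earlier ones involve only earlier blocks. So $f_0+\Phi_0$ is masked.

*Noise.* Let all $|\zeta_i|_4\le1$, so that $\|\zeta_i\|\le\sqrt k$. Only indices with $S_i\le1/4$ contribute to $\nabla\Phi_0$. They form a final segment on which $\sum\omega_{i-1}\le5/4$. There are three kinds of terms.

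- Differentiating the $v_i$ contributes at most $5/4$.
- Differentiating the $\omega_{i-1}$ gives orthogonal vectors of total norm at most $C(\sum\omega_{i-1})^{1/2}$, by (3).
- Differentiating the $\omega(S_i)$ contributes at most $C\sum\omega_{i-1}$, because $\|\nabla S_i\|\le C\sqrt{S_i}$.

Hence $\|\nabla\Phi_0\|\le C$.

*Large gradient.* Suppose $p_n\le1/8$, and let $j$ be the first index with $p_j<1/4$. Then $\omega_{j-1}=1$, so
$$U_j^\top\nabla f_0=y_j-\kappa\,(u_j-p_jv_j)/\rho_j\quad\text{for some }\kappa\in[1,\,1+2\max\omega'].$$
If this vector vanished, then $v_j=p_ju_j$ and $p_j=\kappa(1-p_j^2)^2$. This is impossible for $-1<p_j\le1/4$. The norm of the vector is a continuous function of $\|y_j\|$, $\langle u_j,y_j\rangle$ and $\kappa$. This function does not depend on $k$ and tends to infinity with $\|y_j\|$. By compactness, $\|\nabla f_0\|\ge c_1$ for an absolute constant $c_1>0$.

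*Scaling.* Take $F=a\ell\,(f_0+\Phi_0)(x/\ell)$ with
$$a=2\varepsilon/c_1,\qquad\ell=Ca/L,\qquad n=\lfloor\Delta/(2a\ell)\rfloor\ge cL\Delta/\varepsilon^2.$$
Then Assumption 1 holds. Lemma 2 allows N2 with $b=\lfloor\tau(c\sigma/\varepsilon)^{2/3}\rfloor$, which is at least $\tau$ for small $\varepsilon/\sigma$. It also allows N1 with $b=\lfloor c\sigma_\infty^2/\varepsilon^2\rfloor$ whenever this is at least $\tau$. Choosing the larger duration gives $nb\ge cN_\varepsilon$.

If $N\le nb/2$, then $N+1\le nb$. By Lemma 3, with probability at least $3/4$ the output has $p_n\le1/8$, and so $\|\nabla f(\hat x)\|\ge2\varepsilon$. ∎

## D Convex Case

### D.1 The hard function

Set
$$\mu=\frac1{25n^{3/2}},\qquad\nu=\frac{\mu}{n^2\sqrt k},\qquad o_i=4\mu(2n-i).$$
For $v\in\mathbb R^{nk}$, let $y_{ij}=\sqrt k\,v_{ij}$ and $r_i=\sqrt{\|v_i\|^2+\mu^2}$. Note that $\operatorname{avg}_jy_{ij}^2=\|v_i\|^2$. Starting from $m_0=0$, define
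$$w_i=o_i-m_{i-1},\qquad z_{ij}=\frac{w_i-s_{ij}y_{ij}}{r_i},\qquad m_i=m_{i-1}+r_i\operatorname{avg}_j\psi(z_{ij}).$$
Since $\psi(z)\ge\max\{0,z+1/4\}$,
$$m_i\ge m_{i-1},\qquad w_{i+1}\le w_i-4\mu,\qquad m_i\ge o_i+\tfrac14r_i-\langle u_i,v_i\rangle.\tag{5}$$

**Lemma 4 (Derivatives).** *For all $v$, $\|\nabla m_i\|\le2$ and $\|\nabla^2m_n\|\le C/\mu$.*

*Proof.* Let $\beta_i=\operatorname{avg}_j\psi'(z_{ij})\in[0,1]$. The vector $\nabla m_i-(1-\beta_i)\nabla m_{i-1}$ lies in block $i$, where it equals
$$-k^{-1/2}\big(s_{ij}\psi'(z_{ij})\big)_j+\operatorname{avg}_j\big(\psi(z_{ij})-z_{ij}\psi'(z_{ij})\big)\,v_i/r_i.$$
By (3), its norm is at most $2\sqrt{\beta_i}$. Orthogonality of the blocks gives $\|\nabla m_i\|^2\le(1-\beta_i)\|\nabla m_{i-1}\|^2+4\beta_i$. The first claim follows by induction.

Let dots denote derivatives along a unit vector $e$. Then
$$\ddot m_i=(1-\beta_i)\ddot m_{i-1}+\operatorname{avg}_j\Big[\big(\psi(z_{ij})-z_{ij}\psi'(z_{ij})\big)\ddot r_i+\frac{\psi''(z_{ij})}{r_i}\big(\dot m_{i-1}+s_{ij}\sqrt k\,e_{ij}+z_{ij}\dot r_i\big)^2\Big].$$
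We have $|\dot r_i|\le\|e_i\|$ and $0\le\ddot r_i\le\|e_i\|^2/\mu$. Moreover, $\psi''$ is supported in $[-1/2,0]$. With $W_i=\prod_{l>i}(1-\beta_l)$, it follows that
$$0\le\ddot m_n\le\frac C\mu+C\sum_iW_i\,\frac{\operatorname{avg}_j\psi''(z_{ij})}{r_i}.\tag{6}$$

If $\psi''(z_{ij})\ne0$, then $|y_{ij}|+r_i/2\ge|w_i|$. By Markov's inequality, the fraction of such $j$ is at most $\min\{1,4r_i^2/w_i^2\}$. Now (3) and Cauchy–Schwarz give
$$\frac{\operatorname{avg}_j\psi''(z_{ij})}{r_i}\le C\sqrt{\beta_i}\,\min\Big\{\frac1\mu,\frac2{|w_i|}\Big\}.$$
By (5) the $w_i$ are $4\mu$-separated, so the squares of these minima sum to at most $C/\mu^2$. Also $\sum_iW_i^2\beta_i\le\sum_i(W_i-W_{i-1})\le1$. A second use of Cauchy–Schwarz bounds (6) by $C/\mu$. ∎

To handle unbounded queries, put $\rho(x)=\sqrt{1+\|x\|^2}$. For a function $\varphi$ on the unit ball, define
$$\mathcal L\varphi(x)=\rho(x)\,\varphi(v),\qquad v=U^\top x/\rho(x).$$
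With $B=I-xx^\top/\rho^2$, differentiation gives
$$\nabla\mathcal L\varphi=\varphi\,\frac x\rho+BU\nabla\varphi,\qquad\nabla^2\mathcal L\varphi=\frac{BU\,\nabla^2\varphi\,U^\top B+(\varphi-\langle v,\nabla\varphi\rangle)B}{\rho}.\tag{7}$$

**Lemma 5 (Objective).** *The function $f_0=\mathcal Lm_n$ is convex and $Cn^{3/2}$-smooth. Its minimum is $0$ and is attained at a unit vector. At every $n$-early point, $f_0\ge4/(25\sqrt n)$.*

*Proof.* The map $P(m,\ell,r)=m+r\psi((\ell-m)/r)$ is convex for $r>0$, being a linear function plus a perspective. By (3) and $0\le\psi'\le1$, it is nondecreasing in each argument. By homogeneity,
$$\mathcal Lm_i=\operatorname{avg}_jP\Big(\mathcal Lm_{i-1},\ o_i\rho-s_{ij}\sqrt k\,(U_i^\top x)_j,\ \sqrt{\|U_i^\top x\|^2+\mu^2\|x\|^2+\mu^2}\Big).$$
By induction all three arguments are convex in $x$, so $f_0$ is convex.

At the unit vector $x^*=n^{-1/2}\sum_iU_iu_i$, we have $s_{ij}y_{ij}=\kappa:=(2n)^{-1/2}$ and $r_i\le\kappa+\mu$. Also $o_i+\mu/2\le8n\mu<\kappa/2$. Induction gives $z_{ij}\le-1/2$ and $m_i=0$ for all $i$. Since $f_0\ge0$, the point $x^*$ is a minimizer.

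In particular, $0\le m_n\le4$ on the unit ball. Smoothness now follows from Lemma 4 and (7). At an $n$-early point, (5) gives $f_0\ge m_n\ge o_n=4n\mu$. ∎

### D.2 The sample losses

Because $s_{ij}=\pm1$, we can write $m_i=\bar m_i+\langle s_i,\Psi_i\rangle$, where $z_{ij}^\pm=(w_i\pm y_{ij})/r_i$ and
$$\Psi_{ij}=\frac{r_i}{2k}\big(\psi(z_{ij}^-)-\psi(z_{ij}^+)\big),\qquad\bar m_i=m_{i-1}+\frac{r_i}2\operatorname{avg}_j\big(\psi(z_{ij}^-)+\psi(z_{ij}^+)\big).$$
Both $\Psi_i$ and $\bar m_i$ depend only on $v_{\le i}$ and $s_{<i}$.

Adding $\langle\zeta_i,\Psi_i\rangle$ masks $s_i$, but adding all $n$ such terms could make the noise too large. We therefore use cutoffs. Let $T_i^2=\sum_{l>i}(\|v_l\|-\nu)_+^2$ and
$$\chi_i=\omega\Big(\frac{4(m_i-o_i)}{r_i}\Big)\Big[1-\omega\Big(\frac{T_i^2}{\|v_i\|^2+\nu^2}\Big)\Big],\qquad\varphi_\zeta=\sum_{i=1}^n\chi_i\langle\zeta_i,\Psi_i\rangle.$$
Then $\Phi_0=\mathcal L\varphi_\zeta$ is $C^1$ in $x$ and linear in $\zeta$. Define also
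$$J_i=\{j:\ |y_{ij}|+r_i/2>-w_i\}.$$
For $j\notin J_i$, both $z_{ij}^\pm\le-1/2$, so $\Psi_{ij}$ and its gradient vanish.

**Lemma 6 (Masking).** *The family $f_0+\Phi_0$ is masked.*

*Proof.* At an $i$-early point, (5) gives $m_i\ge o_i+r_i/8$. In a neighborhood we therefore have $m_i>o_i+r_i/16$, and $\|v_l\|<\nu$ for $l>i$. Thus $\chi_i=1$ there.

For $l>i$ we have $|y_{lj}|\le\mu$, $r_l\le2\mu$ and $w_l\le-4\mu$. So $J_l$ is empty, $m_l=m_{l-1}$ and $\Psi_l=0$. Consequently,
$$m_n+\varphi_\zeta=\bar m_i+\langle s_i+\zeta_i,\Psi_i\rangle+\sum_{l<i}\chi_l\langle\zeta_l,\Psi_l\rangle.$$
In this neighborhood the $\chi_l$ are unchanged when $v_{>i}$ is set to zero. Make this substitution on the right and apply $\mathcal L$. The result is the required $F_i$. ∎

**Lemma 7 (Noise level).** *For all $x$, $\|\nabla\Phi_0\|\le C\max_i|\zeta_i|_4$.*

*Proof.* Assume all $|\zeta_i|_4\le1$, and put $\alpha_i=(|J_i|/k)^{1/4}$. By Cauchy–Schwarz,
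$$\big(\operatorname{avg}_j\zeta_{ij}^2\mathbf 1\{j\in J_i\}\big)^{1/2}\le\alpha_i.$$
We have $|k\Psi_{ij}|\le|y_{ij}|$, and the partial derivatives of $k\Psi_{ij}$ in $w_i$, $y_{ij}$ and $r_i$ are bounded by $1$. Together with Lemma 4, this gives
$$|\langle\zeta_i,\Psi_i\rangle|\le\alpha_i\|v_i\|,\qquad\|\nabla\langle\zeta_i,\Psi_i\rangle\|\le4\alpha_i.$$
Since $\omega'$ is supported in $[1/6,1/4]$, we also have $\|\nabla\chi_i\|\le C/\sqrt{\|v_i\|^2+\nu^2}$. So the $i$th summand of $\varphi_\zeta$ has gradient of norm at most $C\alpha_i$. This gradient vanishes unless
$$m_i-o_i\ge r_i/24\qquad\text{and}\qquad T_i^2\le(\|v_i\|^2+\nu^2)/4.\tag{8}$$

Let $i_0<i_1<\cdots$ be the indices satisfying (8). The second condition gives $\|v_{i_{p+1}}\|\le\frac12\|v_{i_p}\|+\frac32\nu$. Hence
$$\|v_{i_p}\|/r_{i_0}\le2^{-p}+3\nu/\mu\le2^{-p}+3/n^2.$$
For $i=i_p$ with $p\ge1$, the first condition at $i_0$ and (5) give $-w_i\ge r_{i_0}/24+4\mu$. Every $j\in J_i$ therefore satisfies $|y_{ij}|+\|v_i\|/2>r_{i_0}/24$. Markov's inequality yields $|J_i|/k\le(36\|v_i\|/r_{i_0})^2$. Thus
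$$\sum_p\alpha_{i_p}\le1+6\sum_{p=1}^n\sqrt{2^{-p}+3/n^2}\le C.$$
So $\|\nabla\varphi_\zeta\|\le C$. As $\varphi_\zeta(0)=0$, also $|\varphi_\zeta|\le C$ on the unit ball, and (7) finishes the proof. ∎

### D.3 Main theorems

Throughout this section, put
$$D=\sigma R\sqrt{\frac\tau N},\qquad M=\frac{\tau(L\sigma^2R^4)^{1/3}}N,\qquad b_*=\Big(\frac{\sigma}{LR}\Big)^{1/3}\sqrt{\tau N}=\tau\sqrt{\frac N{N_1}}.$$
Then $LR^2b_*^2/N^2=D\tau/b_*=M$.

**Proof of Theorem 2.** Choose a noise with duration $b\le N$ and amplitude $A>0$. Let $n=\lceil(N+1)/b\rceil\le3N/b$ and
$$F=aR\,(f_0+\Phi_0)(x/R),\qquad a=c\min\{LR/n^{3/2},\,A\}.$$
By Lemmas 2, 5 and 7, the instance is admissible. By Lemmas 3 and 6, the output is $n$-early with probability at least $3/4$, in a dimension polynomial in $N$. On this event Lemma 5 gives
$$f(\hat x)-f^*\ge\frac{4aR}{25\sqrt n}\ge c\min\Big\{\frac{LR^2b^2}{N^2},\ AR\sqrt{\frac bN}\Big\}.$$
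We apply this to each noise.

- N0 gives $cLR^2/N^2$.
- If $\sigma_\infty>0$, N1 with $b=N$ gives $c\min\{LR^2,\sigma_\infty R/\sqrt N\}$.
- N2 gives $c\min\{LR^2b^2/N^2,D\tau/b\}$ for $\tau\le b\le N$. This is at least $cD$ for $b=\tau$ if $b_*\le\tau$. It is at least $cLR^2$ for $b=N$ if $b_*\ge N$. Otherwise it is at least $cM/2$ for $b=\lceil b_*\rceil$.

The largest of the three bounds proves the theorem. ∎

**Proof of Theorem 3.** We use the following result of Lan (2012). Let $f$ be convex and $L$-smooth on a ball of radius $R$, with an unbiased gradient oracle of variance at most $V$ driven by independent samples. After $K$ calls, the accelerated method AC-SA has expected error at most $C(LR^2/K^2+R\sqrt{V/K})$.

Take $b=\max\{\tau\ell_N,\lceil b_*\rceil\}$. If $2b>N$, output $0$, whose error is at most $LR^2/2\le2LR^2b^2/N^2$. Otherwise, run AC-SA on $\{\|x\|\le R\}$ for $K=\lfloor N/(2b)\rfloor$ steps, with Algorithm 1 as its oracle.

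Given the past, each retained block is within total variation $4^{-\ell_N}$ of a stationary block. The $K$ blocks are thus jointly within $K4^{-\ell_N}\le1/8$ of independent stationary blocks. For such blocks the estimator is unbiased, with variance at most $V_b$. By Lan's bound and Markov's inequality, with probability at least $3/4$ the error is at most
$$C\Big(\frac{LR^2b^2}{N^2}+\frac{\sigma_\infty R}{\sqrt N}+\frac{D\tau}b\Big).$$
Finally, $D\tau/b\le M$ and $LR^2b^2/N^2\le LR^2\tau^2\ell_N^2/N^2+4M$. ∎

**Proof of Corollary 1.** We have $D/M=\sqrt{N/N_1}$ and $LR^2\tau^2/N^2=MN_1/N$. For $N\ge N_1$, the claims follow from Theorems 2 and 3 and the trivial bound $LR^2/2$.

For $\tau\le N\le N_1$, we have $D\le M$ and $D\le LR^2$. So Theorem 2 matches (1), which is Corollary 4 of Podzorova et al. Their algorithm skips samples only when its random level is truncated. With the parameters of their Theorem 6, this has probability below $0.02$ over the whole run. Hence (1) also holds at confidence $3/4$ when every sample is counted. ∎

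**Proof of Remark 1.** For reversible $Q$, the spectral theorem and (2) give $\gamma_l=\int y^l\,d\varpi(y)$ for a positive measure $\varpi$ on a compact subset of $(-1,1)$. The long-run variance is $\int\frac{1+y}{1-y}\,d\varpi$.

The averages $\frac12(h(x,\xi_t)+h(x,\xi_{t+1}))$ have variance $\int\frac{1+y}2\,d\varpi$. Their covariance at lag $l\ge1$ is $\int y^{l-1}\frac{(1+y)^2}4\,d\varpi$. The absolute autocovariances therefore sum to at most
$$\int\Big(\frac{1+y}2+\frac{(1+y)^2}{2(1-|y|)}\Big)d\varpi\le2\int\frac{1+y}{1-y}\,d\varpi\le2\sigma_\infty^2.$$
So the mean of the $b-1$ such averages in a block has variance at most $2\sigma_\infty^2/(b-1)$. Repeat the proof of Theorem 3 with this estimator and $b=\tau\ell_N$. ∎
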